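\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
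\newcommand{\bzero}{\mathbf{0}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dv}{div}

\title{Explicit Global Attitude Control on the Entire Open Momentum Envelope of Torque-Limited Reaction Wheels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a rigid spacecraft with known inertia, full state measurement and no external torque, actuated by momentum- and torque-limited reaction wheels whose axes span $\mathbb{R}^3$. We give an explicit controller, free of online optimization, that respects both limits and achieves global asymptotic stability (GAS) whenever the target attitude can be held with every wheel strictly below its momentum limit. Under strict momentum bounds this condition is also necessary. For three identical orthogonal wheels, it enlarges the set of admissible total momenta from the ball obtained by Urrios, Vazquez and Pacheco-Ramos to the whole open cube. The controller is dynamic: a saturated inner loop follows an internal attitude, which is steered by a small volume-expanding feedback and reset on a shifted grid. The same construction gives global tracking of every reference that is feasible with uniform positive margins, whatever the size of the total momentum. All gains are in closed form, although they are conservative.
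\end{abstract}

\section{Introduction}

Reaction wheels can only exchange angular momentum with the spacecraft body. Once the total momentum is large, there are attitudes at which the wheels cannot absorb it and the body cannot be stopped. A controller that is \emph{explicit} (no online optimization), \emph{globally stabilizing} and \emph{safe} (momentum and torque limits always hold) may then have to cross such attitudes, with a drift that it cannot cancel. To our knowledge, no earlier design does so. The closest work falls into five groups.

\smallskip
\noindent\textbf{Barrier damping (explicit~$+$~GAS~$+$~safe, limited momentum).} Urrios, Vazquez and Pacheco-Ramos~\cite{urrios} give a static law for three identical orthogonal wheels. They assume that the norm $H_0$ of the total momentum is below the capacity $h_{\max}$ of one wheel, so that the body can rest at every attitude. Their tracking result needs further smallness conditions and is not global. These are the results that we improve.

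\smallskip
\noindent\textbf{Saturated laws and governors (explicit, no wheel momentum limit).} Global stability under torque limits alone is well understood~\cite{su,martins}. The reference governor of~\cite{nicotra} adds pointing constraints by moving an auxiliary set point through admissible equilibria.

\smallskip
\noindent\textbf{Quadratic programs (safe, not explicit).} Control barrier functions enforce both wheel limits in~\cite{shahraki1,shahraki2}. An optimization problem is solved at each step, and the stability guarantee of~\cite{shahraki2} is local.

\smallskip
\noindent\textbf{Spin control (explicit, reduced attitude).} Manchester~\cite{manchester} uses Lyapunov functions for flat-spin recovery and spin inversion with limited wheels. The result concerns the momentum direction in the body frame and is almost global.

\smallskip
\noindent\textbf{Controllability (global, no stabilizing formula).} Recurrence of the drift yields attitude controllability~\cite{crouch,bhattiwari}, and arbitrarily weak controls suffice to navigate incompressible flows on compact manifolds or with small mean drift~\cite{kryzhevich,burago}. Asymptotic controllability implies the existence of a discontinuous stabilizer~\cite{clarke}, but that construction passes through a value function.

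\smallskip
We replace the condition $H_0<h_{\max}$ by the necessary one: the wheels can hold the \emph{target} attitude strictly within their limits. Under this condition, Theorems~\ref{thm:gas} and~\ref{thm:safe} give an explicit, safe and GAS controller for every wheel array of rank three, every inertia matrix and all positive torque limits. Theorem~\ref{thm:track} gives global tracking of every reference that is feasible with uniform margins. As in~\cite{urrios}, the model is known and undisturbed. Unlike the law of~\cite{urrios}, ours has internal states and resets, and we do not claim that it is faster where both apply.

The main idea is that the drift preserves volume. A small feedback that expands volume everywhere except near the target therefore forces most trajectories to approach the target, however strong the drift is. This is a finite-time form of Rantzer's density argument~\cite{rantzer}. To pass from most initial states to all of them, we run this feedback on an internal attitude, started on a finite grid that is shifted until it misses the exceptional set. We also use three standard devices: damping of a conserved energy~\cite{jq}, handover from a global to a local controller~\cite{prieur}, and time scaling of trajectories~\cite{hollerbach}.

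Section~\ref{sec:dyn} sets up the model. Section~\ref{sec:ctrl} treats regulation and Section~\ref{sec:track} tracking. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{Attitude Dynamics}
\label{sec:dyn}

\subsection{Problem Statement}

The body has inertia $\bJ=\bJ^T\succ0$, with extreme eigenvalues $J_{\min}$ and $J_{\max}$. It carries $N$ wheels, whose axes are the columns of a matrix $\bA\in\mathbb{R}^{3\times N}$ of rank three. The wheel momenta $\bh$ and torques $\bu$ must satisfy
\begin{equation}
\bh\in\mathcal S\triangleq\{\bh:|h_i|<\bar h_i\ \forall i\},\qquad |u_i|\le\bar u_i,
\label{eq:limits}
\end{equation}
where $\bar h_i,\bar u_i>0$. We write $h_{\max}=\max_i\bar h_i$ and $u_{\max}=\max_i\bar u_i$. The state is measured, $\bJ$ and $\bA$ are known, and there is no external torque. The setting of~\cite{urrios} is $\bA=\bI$ with equal limits. The regulation task is to bring the body to rest at a target attitude, which we take to be $\bI$.

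\subsection{Attitude Representation}

The attitude is the body-to-inertial matrix $\bR\in SO(3)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\bv^\times\bw=\bv\times\bw$. The rotation angle $\theta(\bP,\bR)\in[0,\pi]$ of $\bP^T\bR$ is a bi-invariant metric. For a rotation $\bE$ with angle $\theta$ and axis $\mathbf k$, define $\be(\bE)$ by $\be^\times=\frac12(\bE-\bE^T)$, and let $d=\|\bE-\bI\|$. Then
\[
\be=\mathbf k\sin\theta,\qquad \|\be\|\le d=2\sin(\theta/2)\le\theta .
\]
If $\dot\bE=\bE\bv^\times$, then for almost every time
\begin{equation}
\|\dot\be\|\le\|\bv\|,\quad |\dot d|\le\|\bv\|,\quad
\dot\theta=\mathbf k^T\bv\ \ (0<\theta<\pi).
\label{eq:rates}
\end{equation}
The Haar probability measure on $SO(3)$ is denoted by $m$.

\subsection{Dynamics and Conservation Law}

The body rate obeys $\bJ\dot\bom+\bom\times(\bJ\bom+\bA\bh)=-\bA\bu$, so the inertial momentum $\bH_0=\bR(\bJ\bom+\bA\bh)$ is constant. Write $\bH_0=H_0\bn$ with $H_0\ge0$ and $\|\bn\|=1$; the vector $\bn$ is arbitrary if $H_0=0$. At fixed $\bH_0$ the state is $(\bR,\bh)\in SO(3)\times\mathbb{R}^N$, and
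\begin{equation}
\dot\bR=\bR\bom^\times,\quad \bom=\bJ^{-1}\bR^T\bH_0-\bG\bh,\quad \dot\bh=\bu,
\label{eq:model}
\end{equation}
where $\bG=\bJ^{-1}\bA$.

\smallskip
\noindent\textbf{Assumption (B1)}: $\bH_0=\bA\bh_d$ for some $\bh_d\in\mathcal S$.

\smallskip
Thus $\bH_0$ lies in the open momentum envelope $\bA\mathcal S$. The assumption is \emph{necessary}: by~\eqref{eq:model}, $(\bR,\bom)=(\bI,\bzero)$ forces $\bA\bh=\bH_0$, so without (B1) the target is not an equilibrium compatible with~\eqref{eq:limits}. If $\bH_0$ lies outside the closed envelope, no trajectory satisfying~\eqref{eq:limits} can even converge to $(\bI,\bzero)$. The constant $\bh_d$ is computed once. It equals $\bA^{-1}\bH_0$ if $N=3$; see~\cite{markley} for redundant arrays.

Let $\bB=\bA^T(\bA\bA^T)^{-1}\bJ$, so that $\bG\bB=\bI$. Let $a$ be the sum of the column norms of $\bG$, and $b$ the largest row norm of $\bB$. Then $\|\bG\by\|\le a\|\by\|_\infty$ and $\|\bB\bw\|_\infty\le b\|\bw\|$, hence $ab\ge1$. For $\bh\in\mathcal S$,
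\[
\|\bom\|\le\Omega\triangleq H_0/J_{\min}+ah_{\max}.
\]

\section{Feedback Control Law}
\label{sec:ctrl}

\subsection{Inner Loop and Lyapunov Function}

Fix margins $\mu_h,\mu_u>0$. A \emph{command} is a Lipschitz pair $(\bP(t),\bp(t))\in SO(3)\times\mathbb{R}^N$ that satisfies, almost everywhere,
\begin{gather}
\dot\bP=\bP\bom_P^\times,\qquad \bom_P=\bJ^{-1}\bP^T\bH_0-\bG\bp,
\label{eq:cmd}\\
|p_i|\le\bar h_i-\mu_h,\qquad |\dot p_i|\le\bar u_i-\mu_u .
\label{eq:margin}
\end{gather}
In particular $\|\bom_P\|\le\Omega$. Define
\begin{equation}
\begin{gathered}
c=\max\Bigl\{100ab\Omega,\frac{2u_{\max}}{\mu_h}\Bigr\},\\
r=\min\Bigl\{\frac12,\frac{\mu_h}{16b\Omega},\frac{2a\mu_u}{c^2}\Bigr\},\qquad \delta=b\Omega r .
\end{gathered}
\label{eq:gains}
\end{equation}
These choices give $16\delta\le\mu_h$ and $c\delta\le2ab\Omega\mu_u/c\le\mu_u$. The wheel torque is
\begin{equation}
\begin{gathered}
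\bu=\sat(\dot\bp-c\bz),\\
\bz=\bh-\bp-4\Omega\bB\clip\bigl(\be(\bP^T\bR)\bigr).
\end{gathered}
\label{eq:ctrl}
\end{equation}
Here $\sat$ truncates the $i$th component to $[-\bar u_i,\bar u_i]$, and $\clip(\bv)=\bv/\max\{1,\|\bv\|/r\}$.

Let $\by=\bh-\bp$ and $\theta=\theta(\bP,\bR)$. We use the Lyapunov function
\[
W=\theta+\frac{2a}{c}\|\bz\|_\infty .
\]
Since $\|\bz-\by\|_\infty\le\min\{4\delta,4b\Omega\theta\}$, it is bounded above and below by positive multiples of $\theta+\|\by\|_\infty$.

\begin{lemma}[Inner loop]
\label{lem:inner}
Apply~\eqref{eq:ctrl} with one command on an interval starting at $t_0$. On that interval:
\begin{enumerate}
\item[(a)] $\|\by(t)\|_\infty\le\max\{5\delta,\ \|\by(t_0)\|_\infty-c\delta(t-t_0)\}$.
\item[(b)] If $\theta(t_0)\le r/2$ and $\|\by(t_0)\|_\infty\le6\delta$, then
\[
\begin{gathered}
W(t)\le e^{-\Omega(t-t_0)}W(t_0),\\
W(t_0)\le1.08\,\theta(t_0)+0.12\,r<r .
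\end{gathered}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $y_i\ge5\delta$, then $z_i\ge\delta$. Since $c\delta\le\mu_u$, the number $\dot p_i-c\delta$ lies in $[-\bar u_i,\bar u_i]$. Monotonicity of the saturation gives $u_i\le\dot p_i-c\delta$, that is, $\dot y_i\le-c\delta$. The case $y_i\le-5\delta$ is symmetric.

(b) The bound on $W(t_0)$ follows from $2a/c\le1/(50b\Omega)$ and $\|\bz(t_0)\|_\infty\le6\delta+4b\Omega\theta(t_0)$. While $W\le r$ we have $\|\be\|\le r$ and $c\|\bz\|_\infty\le c^2r/(2a)\le\mu_u$, so neither $\clip$ nor $\sat$ is active. Hence
\begin{align*}
\dot\bz&=-c\bz-4\Omega\bB\dot\be,\\
\bom-\bom_P&=\bJ^{-1}(\bR-\bP)^T\bH_0-4\Omega\be-\bG\bz .
\end{align*}
The term containing $\bH_0$ has norm at most $\Omega\theta$. The matrix $\bE=\bP^T\bR$ satisfies $\dot\bE=\bE(\bom-\bE^T\bom_P)^\times$, and $\bE\mathbf k=\mathbf k$. By~\eqref{eq:rates} and $\sin\theta\ge\frac34\theta$, almost everywhere
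\[
\dot\theta\le-2\Omega\theta+a\|\bz\|_\infty,\qquad
\|\dot\be\|\le6\Omega\theta+a\|\bz\|_\infty .
\]
Therefore
\begin{align*}
\dot W&\le-2\Omega\theta-a\|\bz\|_\infty+\frac{8ab\Omega}{c}\bigl(6\Omega\theta+a\|\bz\|_\infty\bigr)\\
&\le-1.52\,\Omega\theta-0.92\,a\|\bz\|_\infty\le-\Omega W,
\end{align*}
where the last step uses $c\ge100\Omega$. So $W$ never reaches $r$, and the estimate holds on the whole interval.
\end{proof}

\subsection{Regulation Control Law}

We first define the resets. Choose $\beta\in(0,1)$ and put
\[
\eta=r/50,\qquad \ell=\log\frac{6}{\beta\eta^4}>1 .
\]
Let $\bq$ be either unit quaternion of $\bR$. For a \emph{seed} $\bze\in[0,1)^4$, let $\mathcal Q_{\bze}(\bR)$ be the rotation with quaternion $\bq'/\|\bq'\|$, where
\[
\bq'=\eta\bigl(\lfloor\bq/\eta\rfloor+\bze\bigr)
\]
and the floor acts componentwise. Since $\|\bq'-\bq\|\le2\eta\le0.02$,
\begin{equation}
\theta(\mathcal Q_{\bze}(\bR),\bR)\le2\arcsin(2\eta)\le r/10 .
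\label{eq:round}
\end{equation}
Starting from any $\bze_0$, we use the seeds
\[
\bze_k=\bze_0+k(\sqrt2,\sqrt3,\sqrt5,\sqrt7)\pmod 1 .
\]

For regulation take $\mu_h=\frac12\min_i(\bar h_i-|h_{d,i}|)$ and $\mu_u=\frac12\min_i\bar u_i$. With $\kappa=J_{\max}/J_{\min}$, set
\begin{equation}
\rho=\frac1{3\kappa^2},\quad
\epsilon=\min\Bigl\{\frac{\rho\Omega}2,\frac{\mu_h}b,\frac{\mu_u}{7b\Omega}\Bigr\},\quad
T=\frac{8\ell}{\epsilon\rho}.
\label{eq:reg}
\end{equation}
For a unit vector $\bx$, let $s=\|\bx-\bn\|^2$ and
\begin{equation}
\bg(\bx)=\phi(s)\,\bx\times\bn,\qquad \phi(s)=\frac{2\epsilon\rho}{\rho^2+s}.
\label{eq:g}
\end{equation}
On the period $[kT,(k+1)T)$, $k\ge0$, put $\tau=t-kT$ and
\begin{equation}
\bp=\bh_d+\gamma(\tau)\bB\bw,\qquad \gamma(\tau)=\sin^2(\pi\tau/T).
\label{eq:p}
\end{equation}
The internal attitude $\bP$ evolves by~\eqref{eq:cmd}. With $\bx=\bP^T\bn$, its rate is
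\[
\bom_P=H_0\bJ^{-1}(\bx-\bn)-\gamma\bw .
\]
At $t=kT$, the first applicable rule below resets $\bP$ and selects $\bw$ for the period.
\begin{enumerate}
\item \emph{Hold}, if $\theta(\bI,\bR)\le r/2$. Set $\bP=\bI$ and $\bw=\bzero$.
\item \emph{Twist}, if the angle between $\bR^T\bn$ and $\bn$ is at most $r/2$. Write $\bR=\exp(\psi\bn^\times)\mathbf S$, where $\mathbf S$ is the shortest rotation taking $\bR^T\bn$ to $\bn$ and $\psi\in(-\pi,\pi]$. Set $\bP=\exp(\psi\bn^\times)$ and $\bw=(2\psi/T)\bn$.
\item \emph{Search}, otherwise. Set $\bP=\mathcal Q_{\bze_k}(\bR)$ and use $\bw=\bg(\bx(t))$.
\end{enumerate}
Every reset gives $\theta(\bP,\bR)\le r/2$. During a hold, $\bP\equiv\bI$. During a twist, $\bx\equiv\bn$, and $\bP$ ends at $\bI$ because $\int_0^T\gamma=T/2$.

\begin{remark}[Well-posedness and margins]
The rules produce commands. Indeed, $\phi\sqrt s\le\epsilon$ and $\phi\le2\epsilon/\rho\le\Omega$. During a search, $\|\bg\|\le\phi\sqrt s$, so $\|\dot\bx\|\le\|\bom_P\|\le2\Omega\sqrt s$ and
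\[
\|\dot\bg\|\le(\phi+2s|\phi'|)\|\dot\bx\|\le3\phi\|\dot\bx\|\le6\epsilon\Omega .
\]
During a twist, $\bw$ is constant and $\|\bw\|\le2\pi/T\le\epsilon$. Also $|\dot\gamma|\le\pi/T\le\Omega$. In all modes, therefore, $\|\bp-\bh_d\|_\infty\le b\epsilon\le\mu_h$ and $\|\dot\bp\|_\infty\le7b\epsilon\Omega\le\mu_u$, which gives~\eqref{eq:margin}.

Between resets the closed loop is locally Lipschitz and $\bu$ is bounded, so solutions are unique and complete. The derivative $\dot\bp$ is available in closed form, and one evaluation of the controller costs $\mathcal O(N)$ operations.
\end{remark}

\subsection{Stability}

We use the following consequence of Liouville's formula. Consider a smooth time-dependent vector field on a compact manifold of total volume one. If its divergence is at least $\lambda(\tau)$ for $0\le\tau\le\tau_1$ along all solutions starting in a closed set $\mathcal B$, then
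\begin{equation}
\operatorname{vol}(\mathcal B)\le\exp\Bigl(-\int_0^{\tau_1}\lambda(\tau)\,d\tau\Bigr),
\label{eq:liouville}
\end{equation}
because the image of $\mathcal B$ at time $\tau_1$ has volume at most one. The next lemma shows that the resets avoid a small closed set for all attitudes at once.

\begin{lemma}[Shifted grids]
\label{lem:seed}
Let $\mathcal B\subset SO(3)$ be closed, with $m(\mathcal B)\le e^{-\ell}$. There is an open set $\mathcal Z\subset(0,1)^4$ of measure at least $1-\beta$ such that $\mathcal Q_{\bze}(\bR)\notin\mathcal B$ for all $\bze\in\mathcal Z$ and all $\bR$. There is also an integer $M$ such that, for every $\bze_0$, any $M$ consecutive seeds include a point of $\mathcal Z$.
\end{lemma}
\begin{proof}
As $\bq$ ranges over the unit sphere, $\mathbf j=\lfloor\bq/\eta\rfloor$ takes finitely many values. The corresponding cubes $\eta(\mathbf j+(0,1)^4)$ are disjoint, avoid the origin, and lie in the ball of radius $1.02$. Let $\mathcal C$ be the cone of nonzero quaternions whose normalization represents a point of $\mathcal B$. Its volume inside that ball is $\frac{\pi^2}2(1.02)^4m(\mathcal B)\le6e^{-\ell}$.

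Let $\mathcal Z$ consist of the $\bze\in(0,1)^4$ with $\eta(\mathbf j+\bze)\notin\mathcal C$ for every such $\mathbf j$. It is a finite intersection of open sets. Summing over the cubes, its complement has measure at most $6e^{-\ell}\eta^{-4}=\beta$.

The numbers $1,\sqrt2,\sqrt3,\sqrt5,\sqrt7$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, every forward orbit of the seed shift is dense in the four-torus. The preimages of $\mathcal Z$ under the iterates of the shift thus form an open cover of the torus. A finite subcover gives $M$.
\end{proof}

Define the error $\mathcal E=\theta(\bI,\bR)+\|\bh-\bh_d\|_\infty$. By~\eqref{eq:model}, $\|\bom\|$ is at most a constant times $\mathcal E$.

\begin{theorem}[Global asymptotic stability]
\label{thm:gas}
Assume (B1). Apply~\eqref{eq:ctrl} to~\eqref{eq:model} with the command~\eqref{eq:p}, the three reset rules, and any $\beta\in(0,1)$.
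\begin{enumerate}
\item[(i)] For every $\bze_0$, the equilibrium $(\bI,\bh_d)$ is GAS on $SO(3)\times\mathbb{R}^N$.
\item[(ii)] There is a constant $C$ such that $\mathcal E(t)\le Ce^{-\Omega t}\mathcal E(0)$ for every $\bze_0$, every $\bR(0)$ and every $\bh(0)\in\mathcal S$.
\item[(iii)] Let $T_s=2h_{\max}/(c\delta)+3T$. For $\bze_0$ in a set of measure at least $1-\beta$, all solutions with $\bh(0)\in\mathcal S$ satisfy $\theta(\bI,\bR)\le re^{-\Omega(t-T_s)}$ and $\|\bh-\bh_d\|_\infty\le5\delta$ for $t\ge T_s$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step~1 (motion on the sphere).} During a search, $\dot\bx=\bx\times\bom_P$. With $\bv=\bx-\bn$, this reads
\begin{equation}
\dot\bx=H_0\,\bx\times\bJ^{-1}\bv+\gamma\phi(s)\bY,
\label{eq:sphere}
\end{equation}
where $\bY=\bn-(\bn^T\bx)\bx=-\bv+\frac s2\bx$. Let
\[
U=\bv^T\bJ^{-1}\bv,\qquad U_*=J_{\min}/J_{\max}^2 ,
\]
so that $J_{\min}U\le s\le J_{\max}U$. The first term of~\eqref{eq:sphere} is the Hamiltonian field $\frac12H_0\,\bx\times\nabla U$. It preserves both $U$ and area.

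\textit{Step~2 (damping where $U\le U_*$).} The Cauchy--Schwarz inequality gives $\bv^T\bJ^{-1}\bx\le\sqrt{U/J_{\min}}$. For $U\le U_*$, therefore,
\[
\bv^T\bJ^{-1}\bY\le-U+\tfrac12J_{\max}U\sqrt{U/J_{\min}}\le-\tfrac12U .
\]
In this region $s\le1$, so $\phi\ge\epsilon\rho$ and
\begin{equation}
\dot U=2\gamma\phi\,\bv^T\bJ^{-1}\bY\le-\gamma\epsilon\rho\,U .
\label{eq:damp}
\end{equation}

\textit{Step~3 (expansion where $U\ge U_*$).} On the sphere, $\bY$ is the gradient of $\bn^T\bx=1-s/2$. Hence $\nabla s=-2\bY$, $\|\bY\|^2=s-s^2/4$ and $\dv\bY=s-2$. It follows that
\[
\dv(\phi\bY)=2\epsilon\rho\,\frac{s^2/2+\rho^2s-2\rho^2}{(\rho^2+s)^2}.
\]
If $U\ge U_*$, then $s\ge\kappa^{-2}=3\rho$. Thus $2\rho^2\le s^2/4$, and the numerator is at least $s^2/4+\rho^2s\ge(\rho^2+s)^2/4$. In this region the divergence of~\eqref{eq:sphere} is at least $\gamma\epsilon\rho/2$.

\textit{Step~4 (the exceptional set).} Let $\mathcal B$ be the closed set of reset values $\bP$ for which the solution of~\eqref{eq:sphere} has $U\ge U_*$ throughout $0\le\tau\le T/2$. The map $\bP\mapsto\bP^T\bn$ sends $m$ to normalized area, and $\gamma$ has integral $T/4$ over each half period. Step~3 and~\eqref{eq:liouville} give
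\[
m(\mathcal B)\le e^{-\epsilon\rho T/8}=e^{-\ell}.
\]
Take $\mathcal Z$ and $M$ from Lemma~\ref{lem:seed}.

A search with $\bze_k\in\mathcal Z$ starts outside $\mathcal B$, whatever the attitude of the spacecraft. Its solution enters $\{U<U_*\}$ by $\tau=T/2$. By~\eqref{eq:damp} it stays there, and it ends with $U\le U_*e^{-2\ell}$. Hence $\|\bx-\bn\|\le e^{-\ell}$ at the end of the period, and the angle between $\bx$ and $\bn$ is at most $\frac\pi2e^{-\ell}\le r/4$.

\textit{Step~5 (sequence of modes).} At every reset $\bp=\bh_d$, so $\by$ is continuous in time. Choose an integer $k_0$ with $c\delta k_0T\ge\|\bh(0)-\bh_d\|_\infty$. By Lemma~\ref{lem:inner}(a), $\|\by\|_\infty\le5\delta$ for $t\ge k_0T$. Lemma~\ref{lem:inner}(b) then applies on every period $k\ge k_0$. Each such period ends with $\theta(\bP,\bR)\le re^{-\Omega T}\le r/4$, since $\Omega T\ge16$.

Consequently, from period $k_0$ on, a hold or a twist is followed by a hold. A search with seed in $\mathcal Z$ ends with $\bR^T\bn$ within an angle $r/4+r/4$ of $\bn$, so it is followed by a twist or a hold. The controller thus holds permanently from time $(k_0+M+1)T$ at the latest. After that, $W$ decays at rate $\Omega$ from a value below $r$. This proves global attractivity.

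\textit{Step~6 (stability and bounds).} Suppose $\theta(\bI,\bR(0))\le r/2$ and $\|\bh(0)-\bh_d\|_\infty\le5\delta$. Then the controller holds permanently from $t=0$, and Lemma~\ref{lem:inner}(b) gives $\mathcal E(t)\le C_0e^{-\Omega t}\mathcal E(0)$ for a constant $C_0$. This proves Lyapunov stability and completes (i).

For $\bh(0)\in\mathcal S$ we can use the common value $k_0=\lceil2h_{\max}/(c\delta T)\rceil$. Outside the neighborhood just considered, $\mathcal E(0)\ge\min\{r/2,5\delta\}$, while $\mathcal E(t)$ is uniformly bounded by Lemma~\ref{lem:inner}(a). Step~5 now gives (ii).

Finally, $\bze_{k_0}\in\mathcal Z$ for a set of $\bze_0$ of measure at least $1-\beta$. For these seeds the permanent hold is in force by time $(k_0+2)T\le T_s$, which proves (iii).
\end{proof}

Here GAS means Lyapunov stability and global attractivity of the plant state at the given $\bH_0$, with the first reset at $t=0$. The resets make the feedback discontinuous, in agreement with the topological obstruction of~\cite{bhatbernstein}. The controller is deterministic, and only (iii) restricts the seed. We give no explicit bound on $M$ or $C$.

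\begin{remark}[Weak motors]
Multiply all torque limits by $\lambda\to0$, keeping the other data and $\beta$ fixed. Eventually $c$ is constant, while $r$, $\delta$ and $\epsilon$ are proportional to $\lambda$. Hence $T_s=\mathcal O(\lambda^{-1}\log\lambda^{-1})$. On the other hand, $\|\bA\dot\bh\|=\mathcal O(\lambda)$. If $\bA\bh(0)\ne\bH_0$, every controller needs a time of order at least $\lambda^{-1}$ to halve $\|\bA\bh-\bH_0\|$. The order of the bound in (iii) is thus optimal up to the logarithm.
\end{remark}

\subsection{Safety}

\begin{theorem}[Constraint satisfaction]
\label{thm:safe}
Apply~\eqref{eq:ctrl} to~\eqref{eq:model} with any succession of commands satisfying~\eqref{eq:cmd}--\eqref{eq:margin}, with finitely many switches in bounded time. For all $i$ and $t\ge0$, we have $|u_i(t)|\le\bar u_i$ and
\[
|h_i(t)|\le\max\{\bar h_i-\mu_h/4,\ |h_i(0)|-\mu_ut\}.
\]
In particular, $\mathcal S$ is forward invariant and is reached in finite time from every initial state.
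\end{theorem}
\begin{proof}
\textit{Torque.} The bound follows from the saturation in~\eqref{eq:ctrl}.

\textit{Angular momentum.} If $h_i\ge\bar h_i-\mu_h/4$, then $z_i\ge\frac34\mu_h-4\delta\ge\mu_h/2$. By~\eqref{eq:gains}, $cz_i\ge u_{\max}$. Hence $\dot p_i-cz_i\le-\mu_u$, and $\dot h_i\le-\mu_u$ because $\mu_u\le\bar u_i$. The lower limit is symmetric.
\end{proof}

\begin{remark}[Several wheels near their limits]
The safety proof in~\cite{urrios} considers one wheel reaching its limit while the others stay away from theirs. The argument above treats each wheel separately, so it also covers edges and corners of $\mathcal S$.
\end{remark}

\section{Extension to Attitude Tracking}
\label{sec:track}

A general reference has no conserved energy such as $U$, but the drift still preserves volume. We therefore apply the expansion argument directly on $SO(3)$.

\subsection{Feasible References}

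\noindent\textbf{Assumption (B2)}: $(\bR_d(t),\bh_d(t))$, $t\ge0$, is a continuously differentiable solution of~\eqref{eq:model} with the same $\bH_0$ as the spacecraft. There are $\mu_h,\mu_u>0$ such that, for all $i$ and $t$,
\[
|h_{d,i}(t)|\le\bar h_i-2\mu_h,\qquad |\dot h_{d,i}(t)|\le\bar u_i-2\mu_u .
\]

We do not assume (B1), and there is no separate bound on $H_0$. A reference that can be followed exactly must satisfy these inequalities with zero margins, so (B2) adds only the margins.

For comparison, \cite{urrios} assumes $H_0+J_{\max}\sup\|\bom_d\|<h_{\max}$, where $\bom_d$ is the reference body rate. It also requires the feedforward torque to stay below a threshold smaller than $u_{\max}$ along the closed-loop motion. Evaluated on the reference itself, these conditions imply (B2).

Under (B2), the model~\eqref{eq:model} gives
\begin{equation}
\|\bom_d\|\le\Omega,\qquad \|\dot\bom_d\|\le\alpha\triangleq\Omega^2+au_{\max}.
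\label{eq:refbounds}
\end{equation}

\subsection{Tracking Control Law}

We keep the inner loop~\eqref{eq:gains}--\eqref{eq:ctrl}, the map $\mathcal Q_{\bze}$ and the seeds, now with the margins of (B2). Define
\[
\nu=\Omega\Bigl(\frac r5\Bigr)^3,\quad T_e=\frac{8\ell}{\nu},\quad
\chi=\min\Bigl\{1,\frac{\mu_h}{b\Omega},\frac{\mu_u}{3b\alpha}\Bigr\}.
\]
Each search pursues the same initial segment of the reference, so the exceptional set is the same in every attempt. The delay that this causes is recovered afterwards. The controller starts in the first of the following modes, and $\bP$ obeys~\eqref{eq:cmd} in each.

\smallskip
\emph{Wait.} Reset $\bP=\bI$ and use $\bp\equiv\bh_d(0)$. Start a search as soon as $\|\bh-\bh_d(0)\|_\infty\le5\delta$.

\smallskip
\emph{Search.} In attempt $k=0,1,\dots$, reset $\bP=\mathcal Q_{\bze_k}(\bR)$ and let $\tau$ be the time since this reset. With $\bE=\bR_d(\tau)^T\bP$ and $d=\|\bE-\bI\|$, use
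\begin{equation}
\bp=\bh_d(\tau)+\bB\bg_e,\qquad \bg_e=\nu\,\be(\bE)/d^3 .
\label{eq:search}
\end{equation}
The search succeeds as soon as $\theta(\bI,\bE)\le r/4$. If this holds at $\tau=0$, then~\eqref{eq:search} is not evaluated. If there is no success by $\tau=T_e$, return to waiting.

\smallskip
\emph{Catch up.} Suppose success occurs at $t=t_c$, with $\tau=\tau_c$. Put $\Delta=t_c-\tau_c\ge0$ and $T_c=\max\{\pi/\Omega,\pi\Delta/(2\chi)\}$. Define
\[
\tau(t)=t-\Delta\cos^2\frac{\pi(t-t_c)}{2T_c}\quad(t_c\le t\le t_c+T_c),
\]
and $\tau(t)=t$ afterwards. For all $t\ge t_c$, use
\begin{equation}
\bP=\bR_d(\tau),\qquad \bp=\bh_d(\tau)-(\dot\tau-1)\bB\bom_d(\tau).
\label{eq:catch}
\end{equation}

Since $\tau\le t$, the controller needs present and past values of the reference, but no future ones. Let $\mathcal E_d=\theta(\bR_d,\bR)+\|\bh-\bh_d\|_\infty$, with all terms evaluated at time $t$.

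\begin{theorem}[Global tracking and safety]
\label{thm:track}
Assume (B2), and apply this controller to~\eqref{eq:model} from $t=0$, with any $\beta\in(0,1)$ and any $\bze_0$. The reference is Lyapunov stable, $\mathcal E_d(t)\to0$ from every initial state, and the conclusions of Theorem~\ref{thm:safe} hold. Moreover, there is a constant $C$, which may depend on the reference, such that $\mathcal E_d(t)\le Ce^{-\Omega t}\mathcal E_d(0)$ whenever $\bh(0)\in\mathcal S$.
\end{theorem}
\begin{proof}
\textit{Step~1 (each mode gives a command).} This is clear while waiting. During a search, $d\ge2\sin(r/8)\ge r/5$, so
\[
\|\bg_e\|\le\nu/d^2\le\Omega r/5\le\Omega d .
\]
We have $\dot\bE=\bE\bv^\times$, where
\[
\bv=\bJ^{-1}(\bP-\bR_d)^T\bH_0-\bg_e+(\bI-\bE^T)\bom_d
\]
and the reference is evaluated at $\tau$. Thus $\|\bv\|\le3\Omega d$, and~\eqref{eq:rates} gives $\|\dot\bg_e\|\le4\nu\|\bv\|/d^3\le\frac{12}5\Omega^2r$. Therefore
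\begin{equation}
\|\bB\bg_e\|_\infty\le\delta/5\le\mu_h,\qquad
\|\bB\dot\bg_e\|_\infty\le c\delta\le\mu_u ,
\label{eq:gebounds}
\end{equation}
which proves~\eqref{eq:margin}.

For~\eqref{eq:catch}, the identity $\bG\bB=\bI$ gives $\bom_P=\dot\tau\bom_d(\tau)$, so~\eqref{eq:cmd} holds. The function $\dot\tau$ is Lipschitz, with $\dot\tau(t_c)=1$, $0\le\dot\tau-1\le\chi$ and $|\ddot\tau|\le\chi\Omega$. Hence $\|\bp-\bh_d(\tau)\|_\infty\le\chi b\Omega\le\mu_h$. With primes denoting derivatives of the reference,
\[
\dot\bp-\bh_d'=(\dot\tau-1)\bh_d'-\ddot\tau\bB\bom_d-(\dot\tau-1)\dot\tau\bB\bom_d' .
\]
By~\eqref{eq:refbounds} and $ab\ge1$, each component is bounded in modulus by $\chi(u_{\max}+b\Omega^2+2b\alpha)\le3\chi b\alpha\le\mu_u$.

Every failed search lasts $T_e$, so switches do not accumulate. Theorem~\ref{thm:safe} therefore applies.

\textit{Step~2 (volume expansion).} During a search,
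\[
\bom_P=\bJ^{-1}\bP^T\bH_0-\bG\bh_d(\tau)-\bg_e .
\]
Right translations preserve $m$. The divergence of a field $\bP\,\mathbf f(\bP)^\times$ is therefore
\[
\sum_{j=1}^3\frac{\partial}{\partial\xi}f_j\bigl(\bP\exp(\xi\mathbf i_j^\times)\bigr)\Big|_{\xi=0},
\]
where $\mathbf i_j$ are the coordinate vectors. The first two terms of $\bom_P$ contribute $\operatorname{tr}\bigl(\bJ^{-1}(\bP^T\bH_0)^\times\bigr)=0$.

In the axis--angle coordinates of $\bE$, the last term is the field $-\nu d^{-3}\sin\theta\,\partial_\theta$, and $m$ has radial density proportional to $d^2$. Since $\sin\theta/d=\cos(\theta/2)$, its divergence is
\[
-\frac{\nu}{d^2}\,\partial_\theta\cos\frac\theta2=\frac{\nu}{4d}\ge\frac\nu8 .
\]
The field is smooth for $\bE\ne\bI$, because $d^2=3-\operatorname{tr}\bE$. The formula thus extends to $\theta=\pi$ by continuity.

\textit{Step~3 (some search succeeds).} Let $\mathcal B$ be the set of reset values $\bP$ whose solution under~\eqref{eq:search} satisfies $\theta(\bI,\bE)\ge r/4$ throughout $[0,T_e]$. Smoothing $\bg_e$ in the region $\theta(\bI,\bE)<r/8$ does not change $\mathcal B$. So $\mathcal B$ is closed, and~\eqref{eq:liouville} gives $m(\mathcal B)\le e^{-\nu T_e/8}=e^{-\ell}$.

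This set depends neither on the attempt nor on the plant state. By Lemma~\ref{lem:seed}, one of the first $M$ searches succeeds. By Lemma~\ref{lem:inner}(a) and Theorem~\ref{thm:safe}, each wait lasts at most
\[
\bigl(h_{\max}+\max\{h_{\max},\|\bh(0)\|_\infty\}\bigr)/(c\delta).
\]
Thus $t_c$ and $T_c$ are finite, and they are uniformly bounded for $\bh(0)\in\mathcal S$.

\textit{Step~4 (handover).} A search of positive duration starts with $\theta(\bP,\bR)\le r/10$ and $\|\bh-\bp\|_\infty\le5.2\,\delta$, by~\eqref{eq:round} and~\eqref{eq:gebounds}. By Lemma~\ref{lem:inner}, throughout the search $\|\bh-\bp\|_\infty\le5.2\,\delta$ and $\theta(\bP,\bR)\le0.228\,r<r/4$. At success, therefore,
\[
\theta(\bR_d(\tau_c),\bR)\le r/2,\qquad \|\bh-\bh_d(\tau_c)\|_\infty\le5.4\,\delta .
\]
Both bounds also hold when success is immediate. Lemma~\ref{lem:inner}(b) applies to~\eqref{eq:catch} and gives $W\le re^{-\Omega(t-t_c)}$. After $t_c+T_c$ the command equals the reference, so $\mathcal E_d\to0$ at rate $\Omega$.

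\textit{Step~5 (stability).} Suppose $\theta(\bR_d(0),\bR(0))\le r/10$ and $\|\bh(0)-\bh_d(0)\|_\infty\le5\delta$. There is no waiting, and by~\eqref{eq:round} the first search succeeds at once. Then $\Delta=0$, the command is the reference for all $t\ge0$, and Lemma~\ref{lem:inner}(b) gives $\mathcal E_d(t)\le C_0e^{-\Omega t}\mathcal E_d(0)$.

For all other initial states with $\bh(0)\in\mathcal S$, we have $\mathcal E_d(0)\ge\min\{r/10,5\delta\}$ and $\mathcal E_d(t)\le\pi+2h_{\max}$. Steps~3 and~4 then give the exponential bound.
\end{proof}

\section{Examples}
\label{sec:ex}

The examples are analytical and use $\bA=\bI$ with equal limits. No simulations are reported.

\subsection{Regulation: Beyond the Inscribed Ball}

Here (B1) reads $\|\bH_0\|_\infty<h_{\max}$, whereas~\cite{urrios} needs $\|\bH_0\|<h_{\max}$. The admissible set of momenta grows in volume by the factor $6/\pi$, and $H_0$ can approach $\sqrt3\,h_{\max}$.

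Take $\bH_0=0.9\,h_{\max}(1,1,1)^T$. The body can rest only where $\bR^T\bH_0\in\mathcal S$. Since $H_0>\sqrt2\,h_{\max}$, no such vector has a zero component. A rest attitude with $\bR^T\bH_0=-\bH_0$ is therefore not joined to the target by any path of rest attitudes. Theorems~\ref{thm:gas} and~\ref{thm:safe} still give a safe maneuver between the two, for every $\bJ$ and every $u_{\max}>0$.

A different law is needed in this range. For $\bJ=j\bI$, the law of~\cite{urrios} is
\[
u_i=k_p\sigma_i+\varsigma\,\frac{k_dj^2\omega_i}{|h_{\max}^2-h_i^2|}.
\]
Here $\sigma_i\in[-1,1]$ are the modified Rodrigues parameters, $0<k_p<u_{\max}$, $k_d>0$, and $\varsigma$ is the largest number in $(0,1]$ compatible with the torque limits. Let $H_0>h_{\max}$, and start from $\bR^T\bH_0=(H_0,0,0)^T$ and $\bh=(h_{\max}-\xi,0,0)^T$ with $\xi>0$ small. For $t<\xi/u_{\max}$, the rate $\omega_1$ stays close to $(H_0-h_{\max})/j>0$. The fraction for $i=1$ is then at least of order $1/\xi$, while the other two are bounded. Hence $u_1=u_{\max}$, and the first wheel reaches its limit at $t=\xi/u_{\max}$.

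\subsection{Tracking: Free Tumbling}

Let $\bR_d$ be any torque-free motion with momentum $\bH_0$ and $\bh_d\equiv\bzero$, for instance the unstable spin about the intermediate axis. Assumption (B2) holds with $\mu_h=h_{\max}/2$ and $\mu_u=u_{\max}/2$. By Theorem~\ref{thm:track}, this motion is tracked from every state with the same total momentum, however large $H_0/h_{\max}$ is.

\subsection{Size of the Constants}

The constants were chosen to keep the proofs short. For the spacecraft simulated in~\cite{urrios} (principal inertias $8$, $10$ and $15$~kg\,m$^2$, $h_{\max}=5$~N\,m\,s, $u_{\max}=0.3$~N\,m), a rough evaluation gives $r$ of order $10^{-7}$~rad and $T$ of order $10^7$~s. The tracking period $T_e$ is far longer. By contrast, \cite{urrios} observes settling within minutes when $H_0<h_{\max}$. Our formulas certify the theorems and are not proposed as a flight tuning.

\section{Conclusion}
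\label{sec:concl}

For a known, undisturbed rigid spacecraft with a wheel array of rank three, explicit GAS regulation under strict momentum limits and torque limits is possible exactly when the total momentum at the target lies in the open envelope. Every reference that is feasible with uniform margins can also be tracked globally and safely. Both results rest on a small volume-expanding feedback and on resets that avoid its exceptional set.

It remains open whether an explicit static law achieves the same. Other natural questions are sharper constants, a settling bound valid for every seed, external torques, and arrays of rank two.

\end{document}
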